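# Strong Consistency for the Langevin Equation with Discontinuous Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the mean reversion parameter of the Langevin equation can be recovered from discrete observations when the stationary-increment Gaussian noise is unbounded on every interval. For an ergodic noise with increasing variance function $v$, we show that the alternative estimator is strongly consistent along every vanishing mesh with diverging horizon. No path regularity is needed. Without monotonicity, we determine exactly which bounds on $v$ guarantee the same conclusion. The threshold lies beyond continuity and is arithmetic in origin. In particular, the bound
$$
v(t)=O\left(\frac{\log\log(1/t)}{\log(1/t)\,(\log\log\log(1/t))^{a}}\right),\qquad t\to0,
$$
suffices if and only if $a>2$.

## 1 Introduction

Let $G$ be a centered Gaussian process with stationary increments and known variance function $v$, and let $X$ solve the Langevin equation
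$$
\mathrm dX_t=-\theta X_t\,\mathrm dt+\mathrm dG_t,\qquad X_0=0. \tag{1.1}
$$
The parameter $\theta>0$ is to be estimated from the values $X_{k\Delta_N}$, $k\le N$, where $\Delta_N\to0$ and $N\Delta_N\to\infty$. The Alternative Estimator (AE) of Hu and Nualart [9] does this by equating the empirical second moment with the variance of the stationary solution.

Sottinen and Viitasaari [15, Theorem 3.3] proved that the AE is strongly consistent if the stationary solution is ergodic, $v$ is strictly increasing, $G$ is Hölder continuous, and $N\Delta_N^\beta\to0$ for a certain $\beta<2$. Douissi et al. [4, Lemma 3.8] obtained strong consistency of the second moment of a stationary Gaussian process under a Hölder condition, square-integrability of the covariance, and $N\Delta_N^\beta\to0$ for some $\beta>1$. The recent refinements of Es-Sebaiy and Chen [5] concern the normal approximation for differentiable, polynomially decaying covariances. All these results assume continuous paths. By Belyaev's alternative [1], a discontinuous solution is unbounded on every interval, and in [15, Remark 2.3] estimation is dismissed in that case for this reason.

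We ask how irregular the noise can actually be, and give two answers. First, ergodicity and monotonicity of $v$ are enough by themselves. The Hölder condition, the mesh condition and continuity itself can all be removed from the consistency theorem of [15]. Second, without monotonicity, a bound $v\le C\omega^2$ guarantees strong consistency for ergodic noises if and only if
$$
\lim_{u\to\infty}\int_u^{u\log u}\frac{\omega(\mathrm e^{-s})}{\sqrt{s\log s}}\,\mathrm ds=0. \tag{1.2}
$$
This is strictly weaker than Fernique's continuity condition $\int^\infty\omega(\mathrm e^{-s})s^{-1/2}\,\mathrm ds<\infty$, see [6]. The factor $\sqrt{\log s}$ comes from the fact that an integer of size $\mathrm e^s$ has $O(s/\log s)$ distinct prime factors. Our main tool is a version for approximate divisibility of a result of Helmbold, Sloan and Warmuth [8].

Section 2 fixes the setting and the tools. Section 3 contains the two theorems. Examples follow in Section 4, the connection with Riemann sums is discussed in Section 5, and Section 6 concludes. The lemmas are proved in Appendix A.

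## 2 Preliminaries

### 2.1 Gaussian Setting

A *noise* is a centered Gaussian process $G$ with stationary increments, $G_0=0$, and continuous variance function $v\not\equiv0$. We take a measurable version. Its paths are locally integrable, and $X_t=G_t-\theta\int_0^t\mathrm e^{-\theta(t-s)}G_s\,\mathrm ds$ solves (1.1).

There is a symmetric measure $\mu$, integrating $(1+\lambda^2)^{-1}$, such that $v(t)=\int(\sin \pi\lambda t/\pi\lambda)^2\,\mu(\mathrm d\lambda)$. We extend $G$ to $\mathbb R$ with stationary increments. The stationary solution $U$ then has the covariance
$$
r(t)=\int\mathrm e^{2\pi\mathrm i\lambda t}\,m(\mathrm d\lambda),\qquad m(\mathrm d\lambda)=\frac{\mu(\mathrm d\lambda)}{\theta^2+4\pi^2\lambda^2}, \tag{2.1}
$$
and $X_t=U_t-\mathrm e^{-\theta t}U_0$. By (2.1), the function $\psi(\theta)=r(0)$ is continuous and strictly decreasing, whether or not $v$ is monotone. Moreover,
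$$
G_t=U_t-U_0+\theta\int_0^tU_s\,\mathrm ds,\qquad v(t)=2\big[r(0)-r(t)\big]+\theta^2\int_0^t\!\!\int_0^t r(s-u)\,\mathrm ds\,\mathrm du. \tag{2.2}
$$
Conversely, every non-zero centered stationary Gaussian process with continuous covariance is the stationary solution for the noise defined by (2.2).

**Remark 2.1 (Notation).** We write $\|x\|$ for the distance from $x$ to the nearest integer, and
$$
D_N(x)=\frac1N\sum_{k=1}^N\mathrm e^{2\pi\mathrm ikx},\qquad \rho(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2=\int_{-1}^1(1-|u|)\,\mathrm e^{2\pi\mathrm iux}\,\mathrm du .
$$
Recall that $|D_N(x)|\le 1/(2N\|x\|)$. Positive constants $c,C$ may depend on the noise, on $\theta$ and on $\omega$, and may vary between occurrences.

### 2.2 Quadratic Functionals

Suppose $m$ has no atoms, and write $U_t=\int\mathrm e^{2\pi\mathrm i\lambda t}Z(\mathrm d\lambda)$. For a Borel set $A=-A$, let $U^A$ be the same integral restricted to $A$. We equip the plane with the measure $m_2=m\otimes m$. We write $A^2=A\times A$, and $\xi$ always denotes the function $\xi(\lambda,\lambda')=\lambda+\lambda'$.

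Let $I(h)$ be the double Wiener–Itô integral with respect to $Z$ of a kernel satisfying $h(\lambda,\lambda')=h(\lambda',\lambda)=\overline{h(-\lambda,-\lambda')}$, see [11]. It is real and linear in $h$, it satisfies $\mathbf E[I(h)^2]=2\|h\|_{L^2(m_2)}^2$, and
$$
(U^A_t)^2=m(A)+I\big(\mathbf 1_{A^2}\,\mathrm e^{2\pi\mathrm i\xi t}\big). \tag{2.3}
$$
By hypercontractivity [10, Theorem 6.7], with an absolute constant $C$,
$$
\mathbf P\big[|I(h)|>Cx\|h\|_{L^2(m_2)}\big]\le\mathrm e^{-x},\qquad x\ge1. \tag{2.4}
$$
We write $I(E)=I(\mathbf 1_E)$. All sets to which $I$ is applied have the required symmetries.

A family $\mathcal E$ of sets *shatters* a finite set $F$ if every subset of $F$ is of the form $E\cap F$ with $E\in\mathcal E$. Its *VC dimension* is the supremum of the sizes of shattered sets. For a family of planar Borel sets, let $\mathcal N(\varepsilon)$ be the least size of a subfamily that contains, for every $E\in\mathcal E$, a set $E'$ with $m_2(E\triangle E')\le\varepsilon$. We use the following standard results.

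**Proposition 2.1.** Let $\mathcal E$ be a countable family of VC dimension at most $d$, $d\ge1$, whose members lie in a set of measure at most $s_0^2$. Let $0<\varepsilon\le s_0^2$.

1. (Dudley's bound, [16, Theorem 2.6.4].) $\log\mathcal N(\varepsilon)\le Cd\log(2s_0^2/\varepsilon)$.
2. (The $\varepsilon$-net theorem, [2, 7].) Some set of at most $C(ds_0^2/\varepsilon)^2$ points meets every member of measure greater than $\varepsilon$.

We also use the fact that $p$ affine functions on $\mathbb R^k$ have at most $(2p+1)^k$ sign patterns, see [13, Section 6.1].

**Lemma 2.1 (Chaining).** Let $\mathcal E$ be a countable family with $m_2(E)\le s^2$ for all $E\in\mathcal E$, and let $x\ge1$. With probability at least $1-\mathrm e^{-x}$,
$$
\sup_{E\in\mathcal E}|I(E)|\le Cs\Big(x+\sum_{l\ge1}2^{-l}\log\mathcal N(4^{-l}s^2)\Big).
$$
If $\mathcal E$ is as in Proposition 2.1 and $s\le s_0$, the right-hand side is at most $Cs\,(x+d\log(2s_0/s))$.

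## 3 Alternative Estimator

**Assumption 3.1 (Ergodicity).** The measure $\mu$ has no atoms.

This is equivalent to the ergodicity of $U$, see [12].

**Definition 3.1 (AE).** A *mesh* is a deterministic sequence $\Delta_N\in(0,1]$ with $\Delta_N\to0$ and $N\Delta_N\to\infty$. The alternative estimator is
$$
\tilde\theta_N=\psi^{-1}\big(|X|_N^2\big),\qquad\text{where}\qquad |X|_N^2=\frac1N\sum_{k=1}^NX_{k\Delta_N}^2 .
$$
We put $\psi^{-1}(y)=0$ for $y\ge\psi(0+)$, and $\psi^{-1}(0)=\infty$.

Note that $|\cdot|_N$ is a seminorm and that $|X-U|_N^2\le U_0^2/(2\theta N\Delta_N)$. Hence $\tilde\theta_N\to\theta$ if and only if $|U|_N^2\to\psi(\theta)$, both almost surely and in probability. The following elementary proposition locates the difficulty.

**Proposition 3.1.** Let Assumption 3.1 hold, and take any mesh.

1. $\operatorname{Var}|U|_N^2\to0$. Thus $\tilde\theta_N\to\theta$ in probability.
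2. If $G$ has continuous paths, then $\tilde\theta_N\to\theta$ almost surely.
3. If $\limsup_N|U^{\{|\lambda|>K\}}|_N\to0$ in probability along some sequence $K\to\infty$, then $\tilde\theta_N\to\theta$ almost surely.

*Proof.* By (2.3),
$$
\operatorname{Var}|U|_N^2=2\int|D_N(\xi\Delta_N)|^2\,\mathrm dm_2. \tag{3.1}
$$
The integrand tends to zero where $\xi\ne0$, and $m_2\{\xi=0\}=0$. Dominated convergence gives the first claim.

If $G$ is continuous, so is $U$. For $T=N\Delta_N$ and $\Delta_N\le\varepsilon$,
$$
\Big||U|_N^2-\frac1T\int_0^TU_t^2\,\mathrm dt\Big|\le\frac1T\int_0^T\sup_{0\le u\le\varepsilon}|U_{t+u}^2-U_t^2|\,\mathrm dt .
$$
Apply the ergodic theorem to both integrals and let $\varepsilon\to0$, using $\mathbf E\sup_{[0,1]}U^2<\infty$. This gives the second claim.

Finally, let $A=\{|\lambda|>K\}$. The process $U-U^A$ has bounded spectrum, hence continuous paths. By the preceding argument, $|U-U^A|_N^2\to\psi(\theta)-m(A)$ almost surely. Therefore
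$$
\limsup_N\big||U|_N-\sqrt{\psi(\theta)}\big|\le\limsup_N|U^A|_N+\sqrt{m(A)}.
$$
The left-hand side does not depend on $K$, so it vanishes almost surely. ∎

High frequencies matter because a grid of step $\Delta$ cannot separate frequencies that nearly agree modulo $1/\Delta$. This aliasing is described by the Bohr sets
$$
B(\Delta,\eta)=\{\|\xi\Delta\|\le\eta\},\qquad B^*(\Delta,\eta)=B(\Delta,\eta)\cap\{|\xi\Delta|\ge\tfrac12\}.
$$

**Lemma 3.1 (Majorization).** There are sets $H_N\subset[0,N^{-1/2}]$, $N\ge2$, with at most $N$ points each, that have the following property. Let $\mathcal A_N$ be deterministic families of at most $N$ symmetric Borel sets. Then almost surely, for all large $N$ and all $A\in\mathcal A_N$,
$$
|U^A|_N^2\le16\,m(A)+8\max_{\eta\in H_N}\big|I\big(A^2\cap B(\Delta_N,\eta)\big)\big| .
$$

### 3.1 Increasing Variance

Monotonicity is needed only in a weak local form.

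**Theorem 3.1 (Strong Consistency without Continuity).** Let Assumption 3.1 hold, and let $v$ be increasing, or merely of bounded variation, on some interval $[0,t_0]$. Then $\tilde\theta_N\to\theta$ almost surely for every mesh.

The proof rests on two lemmas, both stated under the hypotheses of the theorem.

**Lemma 3.2 (Aliased Mass).** For all $\gamma>0$ and $\eta\ge0$, $\ m_2(B^*(\gamma,\eta))\le C(\gamma+\eta)$.

**Lemma 3.3 (Entropy).** The family $\{B(\Delta_N,\eta):N\ge2,\ \eta\in H_N\}$ satisfies $\log\mathcal N(\varepsilon)\le C\log^2(1/\varepsilon)$ for all small $\varepsilon$.

*Proof of Theorem 3.1.* Let $A=\{|\lambda|>K\}$ with $K$ large, and let $s=m(A)$. We may assume $s>0$. Intersecting the sets of Lemma 3.3 with $A^2$ does not increase $\mathcal N$. Hence Lemma 2.1 with $x=\log(1/s)$ and Lemma 3.1 give, with probability at least $1-s$,
$$
\limsup_N|U^A|_N^2\le Cs\log^2(1/s).
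$$
Since $s\to0$ as $K\to\infty$, Proposition 3.1 applies. ∎

### 3.2 General Variance

A *modulus* is a non-decreasing function $\omega\colon(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is non-increasing. A noise *has modulus* $\omega$ if $v\le C\omega^2$ on $(0,1]$.

**Theorem 3.2 (Exact Threshold).** Let $\omega$ be a modulus and let $\theta>0$.

(i) Suppose (1.2) holds. Then $\tilde\theta_N\to\theta$ almost surely for every mesh and every noise with modulus $\omega$ that satisfies Assumption 3.1.

(ii) Suppose (1.2) fails, and let $(\delta_N)$ be any mesh. Then there are a noise with modulus $\omega$ and $\int|r(t)|\,\mathrm dt<\infty$, and a mesh with $|\Delta_N-\delta_N|\le N^{-2}$, such that $\liminf_N\tilde\theta_N<\theta$ almost surely.

The noise in (ii) has a spectral density, so it satisfies Assumption 3.1. Also $\Delta_N/\delta_N\to1$. Thus no condition on the rate at which the mesh vanishes can replace (1.2).

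For the proof, put
$$
\Lambda_j=\exp(2^j),\qquad\omega_j=\omega(1/\Lambda_j),\qquad b_j=\omega_j\sqrt{2^j/j},\qquad n'=n+\lceil\log_2n\rceil,
$$
where $\log_2$ is the logarithm to base two.

**Lemma 3.4 (Dyadic Form).** Condition (1.2) holds if and only if $\sum_{j=n}^{n'}b_j\to0$. A noise with modulus $\omega$ satisfies $m\{|\lambda|>\Lambda_j\}\le C\omega_j^2$.

The next lemma is the key step. Counting sign patterns would give a bound of order $L$. Thinness of the sets saves a factor $\log L$.

**Lemma 3.5 (Thin Bohr Sets).** Let $x,y,z$ be real functions on some set, with $|x|\le1$ and $|y|\le z$. If $L$ exceeds an absolute constant, then the family of sets
$$
\{\|ax+hy\|\le\eta,\ z\le w\},\qquad |a|\le\mathrm e^L,\quad \eta,w\ge0,\quad \eta+|h|w\le\mathrm e^{-\sqrt L},
$$
has VC dimension at most $65L/\log L$.

*Proof of Theorem 3.2(i).* Write $A_{i,j}=\{\Lambda_i<|\lambda|\le\Lambda_j\}$ and $A_{i,\infty}=\{|\lambda|>\Lambda_i\}$. For large $N$, let $n=n(N)$ be the largest integer with $\Lambda_n\le N^{1/4}$, so that $2^{n+2}\le\log N<2^{n+3}$. We treat three ranges of frequencies.

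*Step 1: frequencies above $\Lambda_{n'}$.* By (2.3), (2.4) with $x=2\log N$, and the Borel–Cantelli lemma, almost surely for large $N$,
$$
|U^{A_{n',\infty}}|_N^2\le C\omega_{n'}^2\log N\le Cb_{n'}^2 .
$$
The last inequality holds because $2^{n'}/n'\ge2^{n-1}$.

*Step 2: frequencies between $\Lambda_n$ and $\Lambda_{n'}$.* Fix a large $j$. Consider the sets $A_{j,j+1}^2\cap B(\Delta_N,\eta)$, where $\eta\in H_N$ and $N$ is such that $n\le j<n'$. For these $N$ we have $2^j<j2^n$, and so $\eta\le N^{-1/2}\le\exp(-2^{j+1}/j)$.

Apply Lemma 3.5 on $A_{j,j+1}^2$ with
$$
x=\frac{\xi}{2\Lambda_{j+1}},\qquad y=z=0,\qquad a=2\Lambda_{j+1}\Delta_N,\qquad h=w=0,\qquad L=2^{j+2}.
$$
The VC dimension of our sets is thus at most $C2^j/j$. By Lemma 2.1 with $s=s_0=m(A_{j,j+1})$, we have $|I|\le Cb_j^2$ on all of them, outside an event of probability $\mathrm e^{-j}$.

The Borel–Cantelli lemma and Lemma 3.1 now show that, almost surely for large $N$, $|U^{A_{j,j+1}}|_N\le Cb_j$ for all $n\le j<n'$. Together with Step 1 and Lemma 3.4, this gives
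$$
|U^{A_{n,\infty}}|_N\le C\sum_{j=n}^{n'}b_j\to0\qquad\text{a.s.} \tag{3.2}
$$

*Step 3: frequencies between $\Lambda_i$ and $\Lambda_n$.* Fix a large $i$ and consider $N$ with $n>i$. The constants below do not depend on $i$. We cannot add the blocks as in Step 2, since $\sum b_j$ may diverge. Instead, we split the range at the first block in which the mesh resonates.

For $j>i$, let $F_j=A_{i,j}^2\setminus A_{i,j-1}^2$. For $\Delta\le1$ and $\eta<1/2$,
$$
F_j\cap B^*(\Delta,\eta)=F_j\cap\bigcup_{0<|k|\le2\Lambda_j+1}\{|\xi\Delta-k|\le\eta\}. \tag{3.3}
$$
Counting sign patterns in $(\Delta,\eta)$ shows that these sets have at most $(Cd\Lambda_j)^2$ traces on $d$ points. Their VC dimension is therefore at most $C2^j$.

Say that $N$ *resonates at* $j\in(i,n]$ if $m_2(F_j\cap B^*(\Delta_N,N^{-1/2}))>16^{-j}$. Let $j^*$ be the first such $j$, and put $j^*=n+1$ if there is none. This index is deterministic.

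*(a) Before the resonance.* Let $A=A_{i,j^*-1}$ and $\eta\in H_N$. Then $A^2\cap B(\Delta_N,\eta)$ is the disjoint union of
$$
A^2\cap\{|\xi|\le\eta/\Delta_N\}\qquad\text{and}\qquad F_j\cap B^*(\Delta_N,\eta),\quad i<j<j^*.
$$
As $N$ and $\eta$ vary, the sets of the first kind are intersections of members of two nested families. They have VC dimension at most $2$ and lie in $A_{i,\infty}^2$. By Lemma 2.1, $|I|\le Ci\omega_i^2\le Cb_i^2$ on all of them, outside an event of probability $\mathrm e^{-i}$.

For fixed $j$, the sets of the second kind have measure at most $16^{-j}$. Lemma 2.1 with $s=4^{-j}$, $s_0=\max(1,\psi(\theta))$ and $d=C2^j$ gives $|I|\le Cj2^{-j}$ on all of them, outside an event of probability $\mathrm e^{-j}$.

*(b) From the resonance on.* Fix $j>i$ and consider those $N$ for which $j^*=j\le n$. Apply the $\varepsilon$-net theorem to the sets (3.3) with $\varepsilon=16^{-j}$, and evaluate $\xi$ at the points of the net. We obtain a set $\Xi_j$ of at most $\mathrm e^{Cj}$ numbers such that each of these $N$ has a $\xi_0\in\Xi_j$ with
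$$
\tfrac12\le|\xi_0|\le2\Lambda_j,\qquad\|\xi_0\Delta_N\|\le N^{-1/2}.
$$
Thus $\Delta_N=a/\xi_0+h$, where $a$ is an integer, $|a|\le2\Lambda_j+1$, and $|h|\le2N^{-1/2}$.

Fix $\xi_0$. On $A_{j-1,\infty}^2$, let $x$ be the fractional part of $\xi/\xi_0$, let $y=\xi$, and let $z=2\max(|\lambda|,|\lambda'|)$. Since $a$ is an integer,
$$
A_{j-1,n}^2\cap B(\Delta_N,\eta)=\{\|ax+hy\|\le\eta,\ z\le2\Lambda_n\}.
$$
For $\eta\in H_N$ we have $\eta+2|h|\Lambda_n\le5N^{-1/4}\le5/\Lambda_j$. So Lemma 3.5 applies with $L=2^{j+1}$, however large $n$ is, and the VC dimension is at most $C2^j/j$.

Apply Lemma 2.1 for each $\xi_0$, with $s=s_0=m(A_{j-1,\infty})$ and deviation parameter $j+\log|\Xi_j|\le Cj$. Outside an event of probability $\mathrm e^{-j}$, we get $|I|\le Cb_{j-1}^2$ on all these sets.

Now use Lemma 3.1 for the two sets $A_{i,j^*-1}$ and $A_{j^*-1,n}$. By (a) and (b), with probability at least $1-C\mathrm e^{-i}$,
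$$
\limsup_N|U^{A_{i,n}}|_N^2\le C\Big(\sup_{j\ge i}b_j^2+i2^{-i}\Big).
$$
The right-hand side tends to zero as $i\to\infty$. Together with (3.2), this verifies the last condition of Proposition 3.1 along $K=\Lambda_i$. ∎

### 3.3 Inconsistency

We build a noise from many small independent components, and a mesh that can make any chosen subset of them look constant.

*Proof of Theorem 3.2(ii).* By Lemma 3.4, there is $\beta>0$ such that $\sum_{j=n}^{n'}b_j\ge\beta$ for infinitely many $n$.

*Step 1: one stage.* For a large such $n$, put
$$
K=\lfloor\exp(2^n/48)\rfloor,\qquad d=\lfloor2^n/(400n)\rfloor .
$$
Let $p_1<\dots<p_d$ be the first $d$ primes, and let $P$ be their product. Since $p_d\le d^2$, we have $P\le K$. Put $M=K^4$ and $R=PK^6$.

The components are indexed by the pairs $\alpha=(l,i)$ with $1\le l<2^{n'-n+1}$ and $1\le i\le d$. There are fewer than $4nd$ pairs, so the index set has at most $K/2$ subsets. The *level* of $\alpha$ is $j=n+\lfloor\log_2l\rfloor\in[n,n']$. Level $j$ contains $d2^{j-n}$ pairs.

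Let $Y^\alpha$ be independent centered stationary Gaussian processes with covariances
$$
r_\alpha(t)=\rho(t/K^2)\,\frac1M\sum_{k=1}^M\cos\big(2\pi(k+1/p_i)R^lt\big).
$$
The spectrum of $Y^\alpha$ lies within $K^{-2}$ of the points $\pm(k+1/p_i)R^l$. In particular, it is bounded by $K^{12l}\le\Lambda_j^{1/2}$.

We have $|r_\alpha(t)|\le\rho(t/K^2)|D_M(R^lt)|$. By the Cauchy–Schwarz inequality, the last factor has integral at most $M^{-1/2}=K^{-2}$ over each unit interval. Hence $\int|r_\alpha|\le C$.

Define $\epsilon_j=\omega_j^2-\omega_{j+1}^2$ for $n\le j<n'$, and $\epsilon_{n'}=\omega_{n'}^2$. For $\alpha$ at level $j$, let $\sigma_\alpha^2=\epsilon_j/(d2^{j-n})$. Put
$$
V=\sum_\alpha\sigma_\alpha Y^\alpha .
$$
Then $\sum\sigma_\alpha^2=\omega_n^2$. Since $\omega_j\le\sum_{k=j}^{n'}\sqrt{\epsilon_k}$, we also have
$$
\sum_\alpha\sigma_\alpha\ge\frac c{\sqrt n}\sum_{j=n}^{n'}2^{j/2}\sqrt{\epsilon_j}\ge\frac c{4\sqrt n}\sum_{j=n}^{n'}2^{j/2}\omega_j\ge\frac{c\beta}4. \tag{3.4}
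$$

*Step 2: the noise.* Choose a sequence of stages so sparse that the ranges $[n,n']$ are disjoint and the ranges $(K/2,K]$ are disjoint. Require also that $\omega_n$ at each stage is at most half of $\omega_{n'}$ at the previous one. Put $\epsilon_j=0$ at unused levels. Then $\sum_{k\ge j}\epsilon_k\le2\omega_j^2$ for all $j$.

Let $U$ be the sum of the processes $V$ of all stages, taken independent, and define $G$ by (2.2). The covariance $r$ is integrable, and
$$
r(0)-r(t)\le C\sum_j\epsilon_j\min(1,\Lambda_jt^2).
$$
The numbers $\epsilon_j$ with $\Lambda_jt\ge1$ sum to at most $2\omega(t)^2$. If $\Lambda_jt<1$, then $\omega_j\Lambda_j\le\omega(t)/t$, so $\epsilon_j\Lambda_jt^2\le\omega(t)^2/\Lambda_j$. Since also $t\le C\omega(t)$, formula (2.2) shows that $G$ has modulus $\omega$.

*Step 3: the mesh.* In each stage, assign to every subset $S$ of the index set its own integer $N=N_S\in(K/2,K]$. By the Chinese remainder theorem, there are integers $c_l$ such that
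$$
c_l\equiv0\pmod{p_i}\ \text{ if }(l,i)\in S,\qquad c_l\equiv1\pmod{p_i}\ \text{ otherwise},
$$
with $|c_1-R\delta_N|\le P$ and $0\le c_l<P$ for $l\ge2$. Set $\Delta_N=\sum_lc_lR^{-l}$. For all unassigned $N$, set $\Delta_N=\delta_N$. Since $2P/R=2K^{-6}$, we have $|\Delta_N-\delta_N|\le N^{-2}$. If the first stage is large enough, this is a mesh.

Let $N=N_S$, and let $\lambda$ belong to the spectrum of $Y^\alpha$, $\alpha=(l,i)$. The number $R^l\Delta_N$ equals a multiple of $R$, plus $c_l$, plus an error of at most $2K^{-6}$. Since $p_i$ divides $R$,
$$
\lambda\Delta_N\equiv\pm c_l/p_i+O(K^{-2})\pmod 1 .
$$
It follows that $|D_N(\lambda\Delta_N)-\mathbf 1_S(\alpha)|\le Cd^2/K$. By the spectral representation and independence,
$$
\frac1{N}\sum_{k=1}^{N}V_{k\Delta_N}=\sum_{\alpha\in S}\sigma_\alpha Y_0^\alpha+e_S,\qquad\mathbf E[e_S^2]\le Cd^4K^{-2}.
$$
Summing over $S$ gives $\mathbf E[\max_Se_S^2]\le Cd^4/K$, which tends to zero along the stages.

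*Step 4: divergence.* Let $S^*=\{\alpha:Y_0^\alpha>0\}$ and $N^*=N_{S^*}$. The sum $\sum_{\alpha\in S^*}\sigma_\alpha Y_0^\alpha$ has mean $(2\pi)^{-1/2}\sum\sigma_\alpha$ and variance at most $\omega_n^2$. By (3.4) and the Cauchy–Schwarz inequality, there is $\kappa>0$ such that $\mathbf P[|V|_{N^*}\ge\kappa]\to1$ along the stages.

The process $W=U-V$ is independent of $V$, and hence of $N^*$. Uniformly in $N\in(K/2,K]$, formula (3.1) and Proposition 3.1 give
$$
\mathbf E|W|_N^2=\psi(\theta)-\omega_n^2\to\psi(\theta),\qquad\operatorname{Var}|W|_N^2\le\operatorname{Var}|U|_N^2\to0 .
$$
Let $\Gamma$ be the covariance matrix of $(W_{k\Delta_N}/\sqrt N)_{k\le N}$. Its largest eigenvalue tends to zero uniformly, since $2\operatorname{tr}\Gamma^2=\operatorname{Var}|W|_N^2$. Given $V$, the cross term $N^{-1}\sum_kV_{k\Delta_N}W_{k\Delta_N}$ is therefore centered with variance $o(1)|V|_N^2$. Thus
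$$
|U|_{N^*}^2=|V|_{N^*}^2+o_{\mathbf P}(1)\,|V|_{N^*}+\psi(\theta)+o_{\mathbf P}(1).
$$
The events $\{|U|_{N^*}^2\ge\psi(\theta)+\kappa^2/2\}$ have probabilities tending to one. So almost surely infinitely many of them occur, and $\liminf_N\tilde\theta_N<\theta$. ∎

**Remark 3.1.** The noise and the mesh are fixed in advance, and only the times $N^*$ of failure are random. If the integral in (1.2) is unbounded, we can let $\beta\to\infty$ along the stages. Then $\liminf_N\tilde\theta_N=0$ almost surely.

## 4 Examples

### 4.1 Concave Variance Functions

Let $v\not\equiv0$ be increasing and concave with $v(0+)=0$. It is a positive mixture of the functions $t$ and $\min(t,s)$, $s>0$. These are variance functions with spectral densities $1$ and $2\sin^2(\pi\lambda s)$. Hence $v$ is the variance function of a noise satisfying Assumption 3.1, and Theorem 3.1 applies.

If $v(t)\log(1/t)\to\infty$ as $t\to0$, Sudakov's minoration shows that this noise is unbounded on every interval. Examples are $v(t)=(\log(1/t))^{-1/2}$ and $v(t)=1/\log\log(1/t)$ for small $t$. The AE is strongly consistent for every mesh, however slowly $v$ tends to zero.

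### 4.2 Logarithmic Moduli

For small $t$, let
$$
\omega(t)^2=\frac{\log\log(1/t)}{\log(1/t)\,(\log\log\log(1/t))^a},
$$
and extend $\omega$ by a constant. The integral in (1.2) is asymptotic to $(\log\log u)^{1-a/2}$. Thus this modulus guarantees strong consistency exactly when $a>2$, although it admits unbounded noises for every $a$.

In particular, the AE is strongly consistent for every ergodic noise with $v(t)=O(1/\log(1/t))$ and every mesh.

## 5 Discussion on Riemann Sums

The statistic $|U|_N^2$ is a Riemann sum whose step and range vary together. Rudin [14] used products of distinct primes to show that the Riemann sums of a bounded periodic function can diverge almost everywhere. Bourgain [3] derived such divergence from an entropy criterion proved by Gaussian randomization. The use of primes in Section 3.3 comes from this circle of ideas.

For exact divisibility, Helmbold, Sloan and Warmuth [8] showed that the subgroups of $\mathbb Z$, restricted to $[-n,n]$, have VC dimension asymptotic to $\log n/\log\log n$. In our problem both frequencies and steps are real, and a sample of size $N$ detects divisibility only up to an error of order $1/N$. Lemma 3.5 shows that the order of magnitude survives these errors.

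The errors also explain the window in (1.2). They allow one step to encode several independent divisibility patterns in its successive digits. The frequencies that can cooperate in this way have logarithms between the orders $\log N$ and $\log N\log\log N$.

## 6 Conclusions

Discontinuity of the noise is not an obstacle to strongly consistent estimation in the Langevin equation. Monotonicity of the variance function, assumed in [15] to invert $\psi$, is not needed for that purpose, but it controls aliasing for every mesh. Without it, the guarantee is governed by (1.2), and it can fail even for integrable covariances. This criterion is exact for classes of noises with a given modulus. We have not characterized the individual pairs of a noise and a mesh for which the AE is strongly consistent.

## A Proofs of Lemmas

*Proof of Lemma 2.1.* Let $\mathcal N_l=\mathcal N(4^{-l}s^2)$, which we may assume finite. Let $\pi_lE$ be an approximation of $E$ in a corresponding subfamily, and put $\pi_0E=\emptyset$. There are at most $\mathcal N_l^2$ kernels $\mathbf 1_{\pi_lE}-\mathbf 1_{\pi_{l-1}E}$, each of norm at most $3\cdot2^{-l}s$.

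Apply (2.4) to them with $x+l+2\log\mathcal N_l$ in place of $x$. The exceptional probabilities sum to at most $\mathrm e^{-x}$. Since $I(\pi_lE)\to I(E)$ almost surely for each $E$, summing over $l$ gives the first claim. The second follows from Dudley's bound. ∎

*Proof of Lemma 3.1.* Let $\tau=1-1/N$ and $w_k=\frac{1-\tau}{1+\tau}\tau^{|k|}$ for $k\in\mathbb Z$. These weights sum to one, and $w_k\ge1/(8N)$ for $|k|\le N$. Their Fourier series is
$$
p(x)=\frac1{1+4\tau N^2\sin^2\pi x}\le\frac1{1+8N^2\|x\|^2}.
$$
By (2.3),
$$
|U^A|_N^2\le8\sum_kw_k(U^A_{k\Delta_N})^2=8m(A)+8I\big(\mathbf 1_{A^2}\,p(\xi\Delta_N)\big).
$$
For $1\le i\le N$, the set $\{p\ge i/N\}$ equals $\{\|x\|\le\eta_i\}$ for some $\eta_i\le N^{-1/2}$. Let $H_N$ consist of these radii. Then
$$
p(x)=\frac1N\sum_{i=1}^N\mathbf 1\{\|x\|\le\eta_i\}+h(x),\qquad0\le h\le1/N.
$$
By (2.4), $|I(\mathbf 1_{A^2}h(\xi\Delta_N))|\le m(A)$ outside an event of probability $\mathrm e^{-cN}$, for large $N$. A union bound over $\mathcal A_N$ and the Borel–Cantelli lemma finish the proof. ∎

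*Proof of Lemma 3.2.* We may assume $t_0\le1/2$ and $\gamma+\eta\le t_0$. By (2.2), $r^2$ has finite total variation on $[-t_0,t_0]$. Let $K=\lfloor t_0/(\gamma+\eta)\rfloor$. On $B^*(\gamma,\eta)$ we have $|D_K(\xi\gamma)|\ge2/\pi$ and $\rho(\xi\gamma)\le4/\pi^2$. Since $\int\mathrm e^{2\pi\mathrm i\xi t}\,\mathrm dm_2=r(t)^2$,
$$
\begin{aligned}
c\,m_2(B^*(\gamma,\eta))&\le\int|D_K(\xi\gamma)|^2\big(1-\rho(\xi\gamma)\big)\,\mathrm dm_2\\
&=\frac1K\int_{-1}^1(1-|u|)\sum_{|k|<K}\Big(1-\frac{|k|}K\Big)\big[r(k\gamma)^2-r((k+u)\gamma)^2\big]\,\mathrm du .
\end{aligned}
$$
For fixed $u$, the intervals between $k\gamma$ and $(k+u)\gamma$ do not overlap and lie in $[-t_0,t_0]$. As in Koksma's inequality, the sum is bounded by the total variation. So the right-hand side is at most $C/K\le C(\gamma+\eta)$. ∎

*Proof of Lemma 3.3.* At most $\varepsilon^{-20}$ members of the family have $N<\varepsilon^{-10}$. It remains to cover the sets $B(\Delta,\eta)$ with $\Delta\le1$ and $\eta\le\varepsilon^5$.

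Choose steps $\gamma_1,\gamma_2,\ldots\in[\varepsilon,1]$ successively, as long as some $B(\gamma_i,\varepsilon^5)$ adds measure greater than $\varepsilon$ to the union of its predecessors. This stops after $p\le C/\varepsilon$ choices. The union then covers every $B(\Delta,\varepsilon^5)$ with $\Delta\in[\varepsilon,1]$, up to measure $\varepsilon$.

Let $n_i$ be the integer nearest to $\xi\gamma_i$, regarded as a function on the plane. Let $\mathcal F$ consist of the zero function and the integer-valued functions
$$
\lfloor an_i/q\rfloor,\qquad i\le p,\quad1\le q\le\varepsilon^{-2},\quad0\le a\le2\varepsilon^{-3},
$$
where $a$ and $q$ are integers. Then $|\mathcal F|\le C\varepsilon^{-6}$. Put
$$
B'(\Delta,\eta)=\bigcup_{f\in\mathcal F}\{|\xi\Delta-f|\le\eta\}\subset B(\Delta,\eta).
$$
We claim that $m_2(B(\Delta,\eta)\setminus B'(\Delta,\eta))\le C\varepsilon$. For $\Delta<\varepsilon$, the difference lies in $B^*(\Delta,\eta)$, and Lemma 3.2 applies.

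Let $\Delta\ge\varepsilon$ and $i\le p$. By Dirichlet's approximation theorem, there are $a,q$ in the above ranges such that $\gamma=q\Delta-a\gamma_i$ satisfies $|\gamma|\le\varepsilon^2$. At a point of $B(\Delta,\eta)\cap B(\gamma_i,\varepsilon^5)$, let $k$ be the integer nearest to $\xi\Delta$. Then
$$
|\xi\gamma-(qk-an_i)|\le(q+a)\varepsilon^5\le3\varepsilon^2 .
$$
If $qk=an_i$, the point belongs to $B'(\Delta,\eta)$. Otherwise $\gamma\ne0$ and the point belongs to $B^*(|\gamma|,3\varepsilon^2)$, which has measure at most $C\varepsilon^2$ by Lemma 3.2. Summing over $i\le p$ proves the claim.

Counting sign patterns in $(\Delta,\eta)$, the sets $B'$ have at most $(4d|\mathcal F|+1)^2$ traces on $d$ points. Their VC dimension is thus at most $C\log(1/\varepsilon)$. By Dudley's bound,
$$
\mathcal N(C\varepsilon)\le\varepsilon^{-20}+\exp\big(C\log^2(1/\varepsilon)\big),
$$
and the lemma follows. ∎

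*Proof of Lemma 3.4.* By monotonicity of $\omega$, the integrand of (1.2) has integral between $cb_{j+1}$ and $Cb_j$ over $[2^j,2^{j+1}]$. If $2^n\le u<2^{n+1}$, then $[u,u\log u]\subset[2^n,2^{n'+2}]$. Conversely, for large $n$, the interval $[2^{n-1},2^{n'}]$ is covered by two intervals of the form $[u,u\log u]$. This proves the equivalence.

For the second claim, (2.1) and (2.2) give, for $\Lambda\ge1$,
$$
\Big(1-\frac1{2\pi}\Big)m\{|\lambda|>\Lambda\}\le\Lambda\int_0^{1/\Lambda}\big[r(0)-r(t)\big]\,\mathrm dt\le C\omega(1/\Lambda)^2 .
$$
Take $\Lambda=\Lambda_j$. ∎

*Proof of Lemma 3.5.* Put $\zeta=\mathrm e^{-\sqrt L/2}$. A member of the family with parameter $a$ lies in $\{\|ax\|\le\zeta^2\}$. Suppose that points labelled $1,\dots,d$ are shattered, and let $x_i,y_i,z_i$ be the values of the functions there. Subsets of shattered sets are shattered, so it suffices to prove the bound when $L^{3/4}\le d\le L$.

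*Step 1: a rank bound.* For $T\subset\{1,\dots,d\}$, let $V_T$ be the real span of those $k\in\mathbb Z^T$ for which $\max_{i\in T}|ax_i-k_i|\le\zeta$ for some $|a|\le\mathrm e^{2L}$. We claim that
$$
\dim V_T\le5\sqrt L. \tag{A.1}
$$
Otherwise, $\ell=\lceil5\sqrt L\rceil$ of these integer vectors form a matrix with a non-zero $\ell\times\ell$ minor. Write each row of the minor as a multiple of the vector $(x_i)$ plus an error with entries at most $\zeta$, and expand by multilinearity. Terms containing two multiples of $(x_i)$ vanish. Hence
$$
1\le(\ell+1)!\,\mathrm e^{2L}\zeta^{\ell-1}=\exp\big(-L/2+o(L)\big),
$$
which is impossible for large $L$.

*Step 2: creating a gap.* For every $S\subset\{1,\dots,d\}$, fix parameters $(a_S,h_S,\eta_S,w_S)$ that cut out $S$, and let
$$
\bar S=\{i:\|a_Sx_i\|\le\zeta\}\supset S.
$$
Suppose $\bar S=T$, and let $k\in V_T$ be the integer vector nearest to $(a_Sx_i)_{i\in T}$. Since $\zeta+\zeta^2<1/2$,
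$$
S=\{i\in T:|a_Sx_i+h_Sy_i-k_i|\le\eta_S,\ z_i\le w_S\}.
$$
Thus $S$ is determined by $T$ and the signs of at most $3d$ linear forms on $\mathbb R^4\times V_T$. By (A.1), each $T$ arises from at most $(6d+1)^{5\sqrt L+4}\le\frac12\mathrm e^{d/8}$ sets $S$.

By Hoeffding's inequality, at most $2^d\mathrm e^{-d/8}$ sets $T$ have $|T|\ge3d/4$. So at least half of all $S$ have $|\bar S|<3d/4$, and there are at least $2^dd/8$ pairs $(S,j)$ with $j\notin\bar S$. At least $d/8$ of these pairs have the same union $S\cup\{j\}=S_0$. Let $J$ be the set of their second coordinates, and put $a_j=a_{S_0\setminus\{j\}}$. Then $|J|\ge d/8$, and for distinct $i,j\in J$,
$$
\|a_jx_i\|\le\zeta^2,\qquad\|a_jx_j\|>\zeta. \tag{A.2}
$$

*Step 3: small denominators.* Let $Q=\lfloor L^{1/4}\rfloor$. For $q\le Q$, let $J_q$ consist of those $j\in J$ for which $q$ is the least positive integer with $\|qa_jx_j\|\le\zeta$. By (A.2), $J_1$ is empty.

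For $q\ge2$ and $i,j\in J_q$, let $k_{ji}$ be the integer nearest to $qa_jx_i$. Since $q\zeta^2\le\zeta$, the rows of this matrix belong to $V_{J_q}$, and its off-diagonal entries are divisible by $q$. Its diagonal entries are coprime to $q$, by the minimality of $q$. The determinant is therefore non-zero modulo $q$. By (A.1), $|J_q|\le5\sqrt L$.

*Step 4: large denominators.* Let $J'=J\setminus\bigcup_{q\le Q}J_q$. Consider the sums $\sum_{j\in J'}c_ja_j$ with $c_j\in\{0,\dots,Q\}$. Let $u$ be the difference of two such sums whose coefficients differ at the index $i$. By (A.2) and the definition of $J'$,
$$
|u|\ge\|ux_i\|\ge\zeta-dQ\zeta^2\ge\zeta/2 .
$$
All the sums have absolute value at most $dQ\mathrm e^L$. Hence
$$
(Q+1)^{|J'|}\le1+4dQ\mathrm e^L/\zeta\le\mathrm e^{2L},
$$
and $|J'|\le8L/\log L$.

Altogether, $d\le8|J|\le40L^{3/4}+64L/\log L$. This is at most $65L/\log L$ for large $L$. ∎
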